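# A counting proof of the limit theorem for trimmed $U$-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borovskikh and Weber [*Bernoulli* **16** (2010) 1177–1190] found the limit law of a trimmed $U$-statistic whose kernel has an arbitrary distribution. We give a short proof, based on one elementary identity for the sum of the $k$ smallest kernel values and a count of the terms that contribute to it. Atoms and gaps at the trimming points are handled together, without case analysis or exponential inequalities. The only result on $U$-statistics that we use is the finite-dimensional central limit theorem for bounded kernels. The non-degeneracy hypothesis of the original theorem is not needed.

## 1. Introduction and statement of results

Stigler [14] showed that the trimmed mean has a limit law for every population, and that this law is not normal when a trimming level corresponds to a gap in the support. Borovskikh and Weber [3] proved the analogous theorem for $U$-statistics whose extreme kernel values have been discarded. These statistics belong to the generalized $L$-statistics of Serfling [12]. The purpose of this note is to give a simpler proof of the theorem in [3], whose notation we follow.

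Let $X,X_1,X_2,\ldots$ be i.i.d. elements of a measurable space $\mathsf X$, and let $h:\mathsf X^m\to\mathbb R$ be symmetric and measurable. List the $N=\binom nm$ values $h(X_{i_1},\ldots,X_{i_m})$, $1\le i_1<\cdots<i_m\le n$, as $h_1,\ldots,h_N$, and sort them as $h_{n1}\le\cdots\le h_{nN}$. Put

$$
H(y)=P\{h_1\le y\},\qquad H_n(y)=\frac1N\sum_{i=1}^N I\{h_i\le y\}.
$$

Fix $0<\alpha<\beta<1$ and write $N_\gamma=\lfloor\gamma N\rfloor$. The trimmed $U$-statistic is

$$
U_{\alpha\beta}=\frac1{N_\beta-N_\alpha}\sum_{i=N_\alpha+1}^{N_\beta}h_{ni}.
$$

For $m=1$, further results for general distributions are due to Csörgő, Haeusler and Mason [4] and Gribkova and Helmers [6]. For $m\ge2$, asymptotic normality under regularity conditions on $H$ was proved by Serfling [12], Janssen, Serfling and Veraverbeke [10] and Gijbels, Janssen and Veraverbeke [5].

The only proof we know of for arbitrary $m$ and $H$ is that of [3]. It compares the trimmed sum with bounded $U$-statistics and estimates four remainders, each by a number of terms times a quantile error. We borrow both of these ideas. In [3], however, the numbers of terms can be of order $N$ when $H$ has an atom at a trimming point. This leads to a division into cases and to exponential bounds at two different scales. Our simplification is to arrange the comparison so that the numbers of terms are $O_P(N/\sqrt n)$ for every $H$.

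Our starting identity, (4) below, is not new. It is a discrete form of the splitting of an integrated quantile function into a linear part and a non-negative remainder. See Gribkova, Wang and Zitikis [7, Theorem 3.1], Beare and Kaji [1, Lemma 2.4] and, for the earlier linearization of $L$-statistics, Boos [2]. The limit theorem drawn from this splitting in [7] assumes a consistent sample quantile and a uniform rate for the empirical distribution function, and so does not cover gaps. The identity also underlies the variational formula of Rockafellar and Uryasev [11]. That formula gives access to non-unique quantiles through a functional central limit theorem and the directional delta method, as in Shapiro [13] and Guigues, Krätschmer and Shapiro [8]. The proof below needs no uniform estimate, convergence of processes or differentiation of functionals.

For $0<\gamma<1$, the $\gamma$-quantiles of $H$ form the interval with endpoints

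$$
\xi_\gamma^-=\inf\{y:H(y)\ge\gamma\},\qquad \xi_\gamma^+=\sup\{y:H(y)\le\gamma\}
$$

and length $\Delta\xi_\gamma=\xi_\gamma^+-\xi_\gamma^-$. With $a_+=\max(a,0)$, define

$$
\begin{aligned}
w(y)&=\bigl[\beta\xi_\beta^--(\xi_\beta^--y)_+\bigr]-\bigl[\alpha\xi_\alpha^+-(\xi_\alpha^+-y)_+\bigr],\\
w_\alpha(y)&=I\{y<\xi_\alpha^+\},\qquad w_\beta(y)=I\{y\le\xi_\beta^-\}.
\end{aligned}
$$

All three functions are bounded. For a bounded Borel function $f$, let

$$
f^*(x)=Ef\bigl(h(x,X_2,\ldots,X_m)\bigr)-Ef(h_1),\qquad x\in\mathsf X,
$$

and set

$$
\theta=Ew(h_1),\qquad g=w^*,\qquad g_\alpha=w_\alpha^*,\qquad g_\beta=w_\beta^*.
$$

These are the quantities of the same names in [3], because $(y-\xi)I\{y\le\xi\}=(y-\xi)I\{y<\xi\}=-(\xi-y)_+$.

**Theorem 1.1** (Borovskikh and Weber [3]). *For every distribution function $H$,*

$$
\frac{\sqrt n}{m}\bigl((\beta-\alpha)U_{\alpha\beta}-\theta\bigr)\xrightarrow{\ d\ }
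\tau_g-\Delta\xi_\alpha I\{\tau_\alpha>0\}\tau_\alpha-\Delta\xi_\beta I\{\tau_\beta<0\}\tau_\beta,
$$

*where $(\tau_\alpha,\tau_g,\tau_\beta)$ is centered Gaussian and has the same covariance matrix as $(g_\alpha(X),g(X),g_\beta(X))$.*

This statement differs from the printed one in two ways. First, the assumption $Eg^2(X)>0$ has been dropped. Second, [3] prints $(\beta-\alpha)(U_{\alpha\beta}-\theta)$ in place of $(\beta-\alpha)U_{\alpha\beta}-\theta$. That is a slip in the centering, as the example below shows. The centering used here is the one given by Lemma 2.2 of [3].

**Corollary 1.2.** *Let $\bar N_\gamma=\lceil\gamma N\rceil$ and $L_{\alpha\beta}=N^{-1}\sum_{i=\bar N_\alpha}^{\bar N_\beta-1}h_{ni}$. Then $m^{-1}\sqrt n\,(L_{\alpha\beta}-\theta)$ has the limit law of Theorem 1.1.*

**Corollary 1.3.** *If the quantile function of $H$ is continuous at $\alpha$ and $\beta$, then the limit in Theorem 1.1 is $\tau_g$.*

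**Example.** Let $m=1$, $h(x)=x$ and $P\{X=0\}=P\{X=1\}=\frac12$. Take $n$ divisible by $4$, and suppose that the sample mean $\bar X$ lies in $[\frac14,\frac34]$, which happens with probability tending to one.

For $\alpha=\frac14$ and $\beta=\frac12$, we have $w=0$, $\Delta\xi_\alpha=0$ and $\Delta\xi_\beta=1$. Direct counting gives $(\beta-\alpha)U_{\alpha\beta}=(\bar X-\frac12)_+$. The limit is thus the positive part of a normal variable, in agreement with Theorem 1.1, although $Eg^2(X)=0$.

For $\alpha=\frac14$ and $\beta=\frac34$, we have $\theta=Eg^2(X)=\frac14$ and $(\beta-\alpha)U_{\alpha\beta}=\bar X-\frac14$. So $U_{\alpha\beta}$ tends to $\theta/(\beta-\alpha)=\frac12$, and not to $\theta$.

The second case also explains the form of Corollary 1.2. In [3], $L_{\alpha\beta}$ is introduced as the integral of $y\,dH_n(y)$ over $[h_{n\bar N_\alpha},h_{n\bar N_\beta})$ and then identified with the sum above. The two agree when there are no ties. Here the integral is identically zero, so for general $H$ the corollary has to be stated for the sum.

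## 2. Proofs

We use Hoeffding's central limit theorem [9, Theorem 7.1] in the following form. *For bounded Borel functions $f_1,\ldots,f_r$, the variables*

$$
Z_n(f_j)=\frac{\sqrt n}{m}\Bigl(\frac1N\sum_{i=1}^Nf_j(h_i)-Ef_j(h_1)\Bigr),\qquad 1\le j\le r,
$$

*converge jointly in distribution to a centered, possibly singular, Gaussian vector with covariances $Ef_j^*(X)f_l^*(X)$.* In particular, for each fixed $y$,

$$
H_n(y)-H(y)=O_P(n^{-1/2}),\qquad H_n(y-)-H(y-)=O_P(n^{-1/2}). \tag{1}
$$

The definitions of $\xi_\gamma^\pm$ and the right continuity of $H$ give, for every $\varepsilon>0$,

$$
H(\xi_\gamma^+-)\le\gamma\le H(\xi_\gamma^-),\qquad H(\xi_\gamma^--\varepsilon)<\gamma<H(\xi_\gamma^++\varepsilon). \tag{2}
$$

By the first pair of inequalities and monotonicity,

$$
H(\xi_\gamma^-)=\gamma=H(\xi_\gamma^+-)\qquad\text{if }\Delta\xi_\gamma>0. \tag{3}
$$

Hence, almost surely, no $h_i$ lies in the open interval $(\xi_\gamma^-,\xi_\gamma^+)$. Also, $N\ge n$ for $n>m$, so rounding errors of order $1/N$ are $o(n^{-1/2})$.

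The theorem follows from a single lemma.

**Lemma 2.1.** *Fix $0<\gamma<1$ and $\xi\in[\xi_\gamma^-,\xi_\gamma^+]$, and let $k=\gamma N+O(1)$ be a non-random integer. Then*

$$
\begin{aligned}
\frac1N\sum_{i=1}^kh_{ni}={}&\gamma\xi-\frac1N\sum_{i=1}^N(\xi-h_i)_+
+(\xi_\gamma^+-\xi)\bigl(\gamma-H_n(\xi_\gamma^-)\bigr)_+\\
&+(\xi-\xi_\gamma^-)\bigl(H_n(\xi_\gamma^+-)-\gamma\bigr)_++o_P(n^{-1/2}).
\end{aligned}
$$

**Proof.** Write $\xi^\pm=\xi_\gamma^\pm$ and take $n$ so large that $1\le k\le N$. Since $a+(-a)_+=a_+$,

$$
\sum_{i\le k}(h_{ni}-\xi)+\sum_{i=1}^N(\xi-h_i)_+
=\sum_{i\le k}(h_{ni}-\xi)_++\sum_{i>k}(\xi-h_{ni})_+. \tag{4}
$$

Let $\delta_n$ be the distance from $h_{nk}$ to $[\xi^-,\xi^+]$. We count the terms on the right of (4), on the almost sure event that no $h_i$ lies in $(\xi^-,\xi^+)$.

- In the first sum, only indices with $h_{ni}>\xi^-$ contribute. There are $A=(k-NH_n(\xi^-))_+$ of them. Each satisfies $\xi^+\le h_{ni}\le h_{nk}$, so its term is within $\delta_n$ of $\xi^+-\xi$.
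- In the second sum, only indices with $h_{ni}<\xi^+$ contribute. There are $B=(NH_n(\xi^+-)-k)_+$ of them. Each satisfies $h_{nk}\le h_{ni}\le\xi^-$, so its term is within $\delta_n$ of $\xi-\xi^-$.

The right side of (4) therefore equals

$$
(\xi^+-\xi)A+(\xi-\xi^-)B+R,\qquad |R|\le\delta_n(A+B). \tag{5}
$$

Up to $O(1/N)$, the ratios $A/N$ and $B/N$ are the left sides of

$$
\begin{aligned}
\bigl(\gamma-H_n(\xi^-)\bigr)_+&\le|H_n(\xi^-)-H(\xi^-)|,\\
\bigl(H_n(\xi^+-)-\gamma\bigr)_+&\le|H_n(\xi^+-)-H(\xi^+-)|.
\end{aligned}
$$

These inequalities hold by the first part of (2). Thus $(A+B)/N=O_P(n^{-1/2})$ by (1).

Next, $\delta_n\le\varepsilon$ whenever $H_n(\xi^--\varepsilon)<k/N\le H_n(\xi^++\varepsilon)$. By (1) and the second part of (2), this event has probability tending to one for every $\varepsilon>0$. So $\delta_n=o_P(1)$, and $R/N=o_P(n^{-1/2})$. Substituting (5) into (4) and dividing by $N$ gives the lemma. $\square$

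**Proof of Theorem 1.1.** Let $S_n=N^{-1}\sum_{i=N_\alpha+1}^{N_\beta}h_{ni}$. Apply Lemma 2.1 with $(\gamma,\xi,k)=(\beta,\xi_\beta^-,N_\beta)$ and with $(\gamma,\xi,k)=(\alpha,\xi_\alpha^+,N_\alpha)$, and subtract:

$$
S_n=\frac1N\sum_{i=1}^Nw(h_i)-\Delta\xi_\alpha\bigl(H_n(\xi_\alpha^+-)-\alpha\bigr)_+
+\Delta\xi_\beta\bigl(\beta-H_n(\xi_\beta^-)\bigr)_++o_P(n^{-1/2}).
$$

By (3), $\alpha=Ew_\alpha(h_1)$ unless $\Delta\xi_\alpha=0$, and $\beta=Ew_\beta(h_1)$ unless $\Delta\xi_\beta=0$. Consequently,

$$
\frac{\sqrt n}{m}(S_n-\theta)=Z_n(w)-\Delta\xi_\alpha\bigl(Z_n(w_\alpha)\bigr)_++\Delta\xi_\beta\bigl(-Z_n(w_\beta)\bigr)_++o_P(1).
$$

By Hoeffding's theorem and the continuous mapping theorem, the right side converges in distribution to

$$
\tau_g-\Delta\xi_\alpha(\tau_\alpha)_++\Delta\xi_\beta(-\tau_\beta)_+,
$$

which is the stated limit. Finally, $(\beta-\alpha)U_{\alpha\beta}=(1+O(1/N))S_n=S_n+O_P(1/N)$. $\square$

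For Corollary 1.2, use $k=\bar N_\gamma-1$ instead of $k=N_\gamma$ in the same argument, so that $S_n$ becomes $L_{\alpha\beta}$. Corollary 1.3 is the case $\Delta\xi_\alpha=\Delta\xi_\beta=0$ of the theorem.

## References

[1] Beare, B.K. and Kaji, T. (2026). The integrated quantile process under heavy tails. arXiv:2612.17959.

[2] Boos, D.D. (1979). A differential for $L$-statistics. *Ann. Statist.* **7** 955–959.

[3] Borovskikh, Y.V. and Weber, N.C. (2010). Asymptotic distributions for a class of generalized $L$-statistics. *Bernoulli* **16** 1177–1190. arXiv:1011.5757.

[4] Csörgő, S., Haeusler, E. and Mason, D.M. (1988). The asymptotic distribution of trimmed sums. *Ann. Probab.* **16** 672–699.

[5] Gijbels, I., Janssen, P. and Veraverbeke, N. (1988). Weak and strong representations for trimmed $U$-statistics. *Probab. Theory Related Fields* **77** 179–194.

[6] Gribkova, N.V. and Helmers, R. (2011). On the $M$ fewer than $N$ bootstrap approximation to the trimmed mean. *Theory Probab. Appl.* **55** 42–53.

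[7] Gribkova, N.V., Wang, M. and Zitikis, R. (2025). Fundamentals of non-parametric statistical inference for integrated quantiles. arXiv:2501.17722.

[8] Guigues, V., Krätschmer, V. and Shapiro, A. (2018). A central limit theorem and hypotheses testing for risk-averse stochastic programs. *SIAM J. Optim.* **28** 1337–1366.

[9] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

[10] Janssen, P., Serfling, R. and Veraverbeke, N. (1984). Asymptotic normality for a general class of statistical functions and applications to measures of spread. *Ann. Statist.* **12** 1369–1379.

[11] Rockafellar, R.T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *J. Banking Finance* **26** 1443–1471.

[12] Serfling, R.J. (1984). Generalized $L$-, $M$- and $R$-statistics. *Ann. Statist.* **12** 76–86.

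[13] Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* **30** 169–186.

[14] Stigler, S.M. (1973). The asymptotic distribution of the trimmed mean. *Ann. Statist.* **1** 472–477.
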